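\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ind}{\mathbbm{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\allowdisplaybreaks

\begin{document}

\title{Optimal Signaling for the Information Bottleneck over the Gaussian Channel: Exact Low- and High-SNR Laws and the Suboptimality of BPSK}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real source is observed in additive white Gaussian noise (AWGN) at signal-to-noise ratio (SNR) $P$, and a relay compresses the observation under an information bottleneck (IB) constraint of $R$ nats. We study the largest relevance $C(P,R)$ attainable when both the source distribution and the relay are optimized, without time-sharing. This is the capacity of the Gaussian channel with an oblivious relay. For every fixed $R>0$, we determine the gap between $C(P,R)$ and the cut-set bound up to a factor $1+o(1)$ at both ends of the SNR axis. As $P\to0$, the gap is $P^{4/3+o(1)}$. It is attained by one-sided on-off keying with amplitude asymptotic to $\sqrt{(2/3)\ln(1/P)}$, and symmetric sources miss it by an unbounded factor. As $P\to\infty$, the gap is asymptotic to $\kappa\,Q(\sqrt{P/(4v)})\ln P$, where $\kappa$ and $v$ are explicit functions of $R$, and asymptotically optimal sources converge to a discrete Gaussian law. Finally, binary phase shift keying (BPSK), which has been suggested to be optimal at low SNR, is strictly suboptimal for every $P>0$ and every finite $R>0$.
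\end{abstract}

\section{Introduction}

\subsection{The IB and the choice of input in communications}
The information bottleneck (IB) \cite{tishby} seeks a representation $T$ of an observation $X$ that has large \emph{relevance} $I(Y;T)$ for a source $Y$ and limited \emph{complexity} $I(X;T)$. In communications, $Y$ is a channel input, $X$ is the channel output, and $T$ is the description forwarded by a relay that does not know the codebook. The relevance is then an achievable rate, and its supremum over input distributions is the capacity under oblivious relaying \cite{sanderovich}. This is the basic link of a cloud radio access network \cite{aguerri}.

For the additive white Gaussian noise (AWGN) channel with a power constraint, this capacity is not known. A Gaussian input gives a closed form \cite{chechik,homri}, but a binary input can do better \cite{sanderovich}. The survey \cite{zaidi} lists the optimal input as an open problem and conjectures that it is discrete. Song \emph{et al.} \cite{song} construct analytic relays for binary phase shift keying (BPSK). They close by asking which input is best, and for the precise range of low signal-to-noise ratios (SNRs) in which it is BPSK.

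The difficulty lies in the converse. The problem is not jointly concave in the input and the relay, and the cut-set bound ignores the rate that an oblivious relay wastes on describing noise.

\subsection{Related results at low and high SNR}
At low SNR, the closest work is that of Koch and Lapidoth \cite{koch}. They show that flash signaling \cite{verdu} with an asymmetric one-bit quantizer attains the capacity per unit energy of the unquantized channel. The output entropy of their quantizer vanishes, so the first-order term of the present capacity follows from their result. That term does not depend on the bottleneck rate, and it does not single out an input.

At high SNR, the closest work is that of Girish, Shamai and Telatar \cite{girish}, who constrain the \emph{entropy of the input} and have no relay. They show that a centered discrete Gaussian law maximizes the minimum distance for given entropy and power, and so has the best equivocation exponent among fixed inputs. Earlier results on such laws and on fixed constellations appear in \cite{kschischang,alvarado}. We use the extremal property found in \cite{girish}. In our problem, however, the input may be continuous and may vary with the SNR, so a lattice structure has to be derived from the bottleneck constraint.

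\subsection{Main contributions}
We consider the real scalar channel with a fixed finite rate $R>0$ and no time-sharing.
\begin{itemize}
\item \textbf{Low SNR.} We find the gap to the AWGN capacity as the SNR $P$ tends to zero, including its constant (Theorem~\ref{th:low}). The gap is $P^{4/3+o(1)}$, against order $P$ for a Gaussian input. Every asymptotically optimal input places almost all of its power near a single point, on one side of the origin.
\item \textbf{High SNR.} We find the gap to $R$ as $P\to\infty$, again including its constant (Theorem~\ref{th:high}). Asymptotically optimal inputs converge to the discrete Gaussian law of entropy $R$.
\item \textbf{Every SNR.} The range in which BPSK is optimal is empty. For $P\ge1$, no finite symmetric constellation is optimal either (Theorem~\ref{th:bpsk}).
\end{itemize}
Both converses hold for arbitrary inputs and arbitrary randomized relays. We do not address whether an optimal input is discrete at a given SNR.

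\subsection{Notations and organization of the paper}
Logarithms are natural. The standard Gaussian density and tail are $\phi$ and $Q$. We write $H_b$ for binary entropy, $D(\cdot\|\cdot)$ for relative entropy, $\TV$ for total variation distance, and $\EE[U;E]=\EE[U\ind_E]$. For two positive quantities, $A\sim B$ means $A/B\to1$. Constants in $O(\cdot)$ may depend on $R$. We also use the nonnegative functions
\[
\Lambda(x,y)=x\ln\frac xy-x+y,\qquad \psi(x)=\Lambda(1+x,1).
\]

Section~\ref{sec:model} formulates the problem. Sections~\ref{sec:low} and~\ref{sec:high} treat low and high SNR, Section~\ref{sec:bpsk} treats BPSK, and Section~\ref{sec:conclusion} concludes. The propositions are proved in the appendices.

\section{System Model and Preliminary Results}\label{sec:model}

\subsection{Formulation of the problem}
The source $Y$ is real with $\EE[Y^2]\le1$, and the relay observes
\[
X=S+Z,\qquad S=\sqrt P\,Y,
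\]
where $Z$ is standard Gaussian and independent of $Y$. Given $X=x$, the relay draws $T$ from a law $W_x$ on a standard Borel space, so that $Y\to X\to T$ is a Markov chain. An input and a relay form a \emph{feasible pair} if $I(X;T)\le R$. We study
\begin{equation}\label{eq:C}
C(P,R)=\sup\{I(Y;T):\ \EE[Y^2]\le1,\ I(X;T)\le R\}.
\end{equation}
A translation of the input can be undone at the relay, so constraining the variance gives the same value. We do not assume that the supremum is attained.

\subsection{Known bounds}
The Gaussian input \cite{chechik,homri} and the cut-set bound give
\begin{equation}\label{eq:known}
\frac12\ln\frac{1+P}{1+Pe^{-2R}}\le C(P,R)\le \overline C(P,R):=\min\Big\{\frac12\ln(1+P),\,R\Big\}.
\end{equation}
The difference between the two sides is asymptotic to $Pe^{-2R}/2$ as $P\to0$, and to $(e^{2R}-1)/(2P)$ as $P\to\infty$. In either limit, we call a sequence of feasible pairs \emph{asymptotically optimal} if $\overline C-I(Y;T)\sim\overline C-C$.

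\subsection{Elementary tools}
We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
D(\mu\|\nu)\ge\int g\,d\mu-\ln\int e^g d\nu\ge\int g\,d\mu-\int(e^g-1)\,d\nu,
\end{equation}
and its consequence, for any event $E$,
\begin{equation}\label{eq:event}
D(\mu\|\nu)\ge\mu(E)\ln\frac1{\nu(E)}-\ln2 .
\end{equation}
Erasing $T$ independently of everything else scales both mutual informations by the same factor. Hence, if $\EE[S^2]\le P$, $I(X;T)\le R'$ and $R'\ge R$, then
\begin{equation}\label{eq:erase}
C(P,R)\ge\frac R{R'}\,I(S;T).
\end{equation}

Let $V_s$ be the law of $T$ given $S=s$, and put
\[
\Delta(s)=\int\phi(x-s)\,D(W_x\|V_s)\,dx .
\]
The rate spent on noise is then
\begin{equation}\label{eq:waste}
I(X;T)-I(S;T)=I(X;T|S)=\EE[\Delta(S)].
\end{equation}

\begin{Lemma}\label{lem:overlap}
(i) For all $s,s'$, we have $2Q(|s-s'|/2)\TV(V_s,V_{s'})^2\le\Delta(s)+\Delta(s')$.

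(ii) If $U$ takes at most $n$ values and every $P_{T|U=u}$ is within total variation $\delta\le1/2$ of one fixed law, then $I(U;T)\le H_b(\delta)+\delta\ln n$.
\end{Lemma}
\begin{proof}
Pinsker's inequality and the triangle inequality give $D(W_x\|V_s)+D(W_x\|V_{s'})\ge\TV(V_s,V_{s'})^2$. Integrating against $\min\{\phi(x-s),\phi(x-s')\}$ proves (i). For (ii), couple $T$ with a variable $T'$ independent of $U$ so that $\PP(T\ne T')\le\delta$. Then $I(U;T)\le I(U;\ind_{T\ne T'},T\,|\,T')\le H_b(\delta)+\delta\ln n$.
\end{proof}

\section{The Exact Low-SNR Law}\label{sec:low}
Since $I(S;X)=\EE[S^2]/2-D(P_X\|\mathcal N(0,1))$, every pair satisfies
\begin{equation}\label{eq:decomp}
\frac P2-I(Y;T)=\frac{P-\EE[S^2]}2+D(P_X\|\mathcal N(0,1))+I(S;X|T).
\end{equation}
All three terms are nonnegative. Rare large pulses reduce the last term, because the relay then needs to describe only the tail of $X$. They increase the middle term, because they make $X$ less Gaussian. The exponent $4/3$ comes from balancing these two losses.

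For $a\ge1$ and real $t$, define
\begin{align}
r(a,t)&=\int_t^\infty\phi(x)\Big[\ln a+\frac{a(x-t)}2+\frac{x^2+1}2\Big]dx\label{eq:r}\\
&=\frac{a+t}2\,\phi(t)+\Big(1+\ln a-\frac{at}2\Big)Q(t).\nonumber
\end{align}
The amplitude $a$ and the threshold $\tau$ of our scheme solve
\begin{equation}\label{eq:atau}
r(a,\tau)=R,\qquad P=\frac{a^2}2\,e^{a\tau-3a^2/2}.
\end{equation}

To see that they exist, note that $r(a,\cdot)$ decreases from $\infty$ to $0$, with
\begin{equation}\label{eq:dr}
\partial_t r(a,t)\le-aQ(t)/2 .
\end{equation}
The first equation therefore defines a continuous function $\tau(a)$. For fixed $c>0$ we have $r(a,\sqrt{c\ln a})=a^{1-c/2+o(1)}$. Hence $\tau^2\sim2\ln a$ as $a\to\infty$, and then $r(a,\tau)\sim aQ(\tau)/(2\tau)$. In particular, the second equation has a solution for all small $P$, and we take the largest. As $P\to0$,
\begin{equation}\label{eq:sizes}
a^2\sim\frac23\ln\frac1P,\qquad\tau^2\sim2\ln a,\qquad Q(\tau)\sim\frac{2R\tau}a .
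\end{equation}
We also set
\begin{equation}\label{eq:lambda}
p=\frac P{a^2},\qquad\lambda=p\,e^{a\tau-a^2/2}=2p^2e^{a^2}=\frac12e^{-2a(a-\tau)} .
\end{equation}

\subsection{An achievable solution via on-off keying and exponential soft quantization}
We keep the form $T=f(X)+N$ used in \cite{song}, with an exponential in place of the hyperbolic tangent. For $\eta>0$, let
\begin{equation}\label{eq:lowscheme}
\PP(S=a)=p=1-\PP(S=0),\qquad T=2e^{(a(X-\tau)-\eta)/2}+N,
\end{equation}
where $N$ is standard Gaussian and independent of $(S,Z)$. The nonlinearity is proportional to the square root of the likelihood ratio. It makes the log-loss locally quadratic, as a compander does in high-resolution coding \cite{linder}.

\begin{Proposition}[Achievability at low SNR]\label{prop:lowach}
Fix $R>0$ and $\eta>0$. The pair \eqref{eq:lowscheme} is feasible for all small $P$, and
\[
\frac P2-I(Y;T)\le\Big(\frac14+\frac{e^\eta}2+o(1)\Big)\lambda Q(\tau).
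\]
\end{Proposition}
\begin{proof}
See Appendix~\ref{app:lowach}.
\end{proof}

\subsection{A matching converse}
\begin{Proposition}[Converse at low SNR]\label{prop:lowconv}
Fix $R>0$. Consider a sequence of feasible pairs with $P\to0$ and $G:=P/2-I(Y;T)=O(\lambda Q(\tau))$. Then:
\begin{itemize}
\item[(i)] $G\ge(3/4-o(1))\lambda Q(\tau)$;
\item[(ii)] $\min\{\EE[Y^2;Y>0],\ \EE[Y^2;Y<0]\}\to0$;
\item[(iii)] if $G\sim\frac34\lambda Q(\tau)$, then $\EE\big[Y^2;\,\big||S|-a\big|\le\eta/a\big]\to1$ for every $\eta>0$.
\end{itemize}
\end{Proposition}
\begin{proof}
See Appendix~\ref{app:lowconv}.
\end{proof}

\subsection{The capacity at low SNR}
\begin{Theorem}[The $4/3$ law]\label{th:low}
Fix $R>0$, let $(a,\tau)$ solve \eqref{eq:atau}, and put $L=\ln(1/P)$. As $P\to0$,
\[
\frac12\ln(1+P)-C(P,R)\sim\frac38\,Q(\tau)\,e^{-2a(a-\tau)}
=P^{4/3}\exp\Big\{(1+o(1))\sqrt{\tfrac8{27}L\ln L}\Big\}.
\]
In every asymptotically optimal sequence, after changing the sign of $S$ if necessary, a fraction $1-o(1)$ of the power of $S$ lies within $o(1/a)$ of the point $a$. For any sequence of feasible pairs with symmetric inputs, the ratio of $\frac12\ln(1+P)-I(Y;T)$ to the optimal gap tends to infinity.
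\end{Theorem}
\begin{proof}
We have $e^{-2a(a-\tau)}=(2P/a^2)^{4/3}e^{2a\tau/3}$, which with \eqref{eq:sizes} gives the second expression. In particular, $P/2-\frac12\ln(1+P)=O(P^2)$ is negligible. Proposition~\ref{prop:lowach} with $\eta\downarrow0$ and Proposition~\ref{prop:lowconv}(i) give the gap. The other claims follow from parts (ii) and (iii).
\end{proof}

\begin{remark}[Time-sharing]
The absence of time-sharing in \eqref{eq:C} matters. Suppose that the relay knows a transmission schedule, as in \cite{aguerri}. By \eqref{eq:known}, Gaussian bursts occupying a fraction $2R/L$ of the time achieve $P/2-O(P^2L)$. Theorem~\ref{th:low} thus shows that a shared schedule strictly increases capacity at all small $P$. No choice of input distribution can substitute for it.
\end{remark}

\section{The Exact High-SNR Law}\label{sec:high}
Let $\theta>0$ be the unique number for which the discrete Gaussian law
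\[
g_k=\frac{e^{-\theta k^2}}{\sum_{j\in\ZZ}e^{-\theta j^2}},\qquad k\in\ZZ,
\]
has entropy $R$. Define
\begin{equation}\label{eq:kappa}
v=\sum_kk^2g_k,\qquad\omega_k=\frac1v\sum_{j>k}jg_j,\qquad
\kappa=\prod_{k\in\ZZ}\Big(\frac{2\sqrt{g_kg_{k+1}}}{\omega_k}\Big)^{\omega_k},\qquad d=\sqrt{\frac Pv}.
\end{equation}
If $K$ has law $g$, then $v\omega_k=\Cov(K,\ind_{K>k})$. The weights $\omega_k$ are therefore positive and sum to one. They have Gaussian tails, so $0<\kappa<\infty$.

\subsection{An achievable solution via multi-level random quantization}
The input is a discrete Gaussian constellation with spacing $d$, in which finitely many spacings are changed by $O(1/d)$. The relay detects the transmitted index and adds integer noise that is nonzero with probability $P^{-1+o(1)}$. This noise lowers the rate spent on a detection error from order $P$ to about $\ln P$. A final erasure step enforces the rate constraint.

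\begin{Proposition}[Achievability at high SNR]\label{prop:highach}
For fixed $R>0$ and $P\to\infty$, we have $R-C(P,R)\le(\kappa+o(1))\,Q(d/2)\ln P$.
\end{Proposition}
\begin{proof}
See Appendix~\ref{app:highach}.
\end{proof}

\subsection{A matching converse}
By \eqref{eq:waste}, a pair with relevance close to $R$ spends almost no rate on noise. Lemma~\ref{lem:overlap} then forces the input to split into well-separated clusters. The power constraint forces these clusters onto a lattice.

\begin{Proposition}[Converse at high SNR]\label{prop:highconv}
Fix $R>0$. Consider a sequence of feasible pairs with $P\to\infty$ and $R-I(Y;T)\le P\,Q(d/2)$. Then $R-I(Y;T)\ge(\kappa-o(1))\,Q(d/2)\ln P$, and $\sqrt v\,Y$ converges in law to $g$.
\end{Proposition}
\begin{proof}
See Appendix~\ref{app:highconv}.
\end{proof}

\subsection{The capacity at high SNR}
Propositions~\ref{prop:highach} and~\ref{prop:highconv} together give the following result.

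\begin{Theorem}[The discrete Gaussian law]\label{th:high}
Fix $R>0$, and let $v$ and $\kappa$ be as in \eqref{eq:kappa}. As $P\to\infty$,
\[
R-C(P,R)\sim\kappa\,Q\Big(\sqrt{\frac P{4v}}\Big)\ln P .
\]
In every asymptotically optimal sequence, $Y$ converges in law to the distribution with mass $g_k$ at $k/\sqrt v$ for each $k\in\ZZ$.
\end{Theorem}

\begin{remark}[A one-bit link]
For $R=\ln2$, one finds $v\approx0.227$. The limiting spacing $1/\sqrt v\approx2.10$ exceeds the spacing $2$ of BPSK. Thus BPSK is not the limiting input even when its entropy equals the bottleneck rate.
\end{remark}

\section{Application to Binary and Finite Constellations}\label{sec:bpsk}
For a given input $Y$, let $C_Y(P,R)$ be the supremum in \eqref{eq:C} over relays only. For BPSK, this is the quantity bounded in \cite{song}.

The low-SNR solution is asymmetric and uses rare pulses. These two features also give an improvement at a fixed SNR. We first bias the probabilities of the constellation and remove the resulting mean, which saves power. We then spend that power on a rare, distant point.

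\begin{Proposition}[Improvement by biasing and flashing]\label{prop:flash}
Let $P,R>0$. Let $Y$ be symmetric and finitely supported, with $\EE[Y^2]=1$. If $\EE[(\EE[Y|X])^2]<P$, then $C_Y(P,R)<C(P,R)$.
\end{Proposition}
\begin{proof}
See Appendix~\ref{app:flash}.
\end{proof}

\begin{Theorem}[BPSK is never optimal]\label{th:bpsk}
If $Y$ is uniform on $\{-1,1\}$, then $C_Y(P,R)<C(P,R)$ for all finite $P,R>0$. If $P\ge1$, the same holds for every symmetric, finitely supported $Y$ with $\EE[Y^2]=1$.
\end{Theorem}
\begin{proof}
We always have $\EE[(\EE[Y|X])^2]<1$, which settles $P\ge1$. For BPSK, $\EE[Y|X]=\tanh(\sqrt PX)$. By symmetry,
\[
\EE[(\EE[Y|X])^2]=\EE[Y\tanh(\sqrt PX)]=\EE[\tanh(P+\sqrt PZ)-\tanh(\sqrt PZ)]<P,
\]
because $\tanh'<1$ away from the origin.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For a fixed bottleneck rate and without time-sharing, we have determined the cost of oblivious relaying over the scalar Gaussian channel at low and high SNR. The asymptotically optimal input is a one-sided pulse in the first regime and a discrete Gaussian constellation in the second. BPSK is optimal at no SNR. It would be interesting to understand how one structure turns into the other, and whether an asymmetric finite constellation can be exactly optimal at some SNR.

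\appendices

\section{Proof of Proposition~\ref{prop:lowach}}\label{app:lowach}
In this appendix and the next, we write
\[
q=Q(\tau),\qquad M=\ln a,\qquad u(x)=p\,e^{ax-a^2/2}.
\]
By \eqref{eq:sizes}, we have $\phi(\tau)\sim\tau q$, $1/a=o(q)$, and $e^{-cM^2}=o(1/a)$ for every $c>0$. By \eqref{eq:lambda}, we have $u(\tau)=\lambda$, and for $x=2a-y$,
\begin{equation}\label{eq:mirror}
u(x)=\tfrac12e^{a(\tau-y)},\qquad\phi(x)u(x)^2=\tfrac\lambda2\phi(y).
\end{equation}

Put $t=\tau+\eta/a$ and $f(x)=2e^{a(x-t)/2}$. Then $T=f(X)+N$, $Q(t)\sim q$, and $u=\lambda e^\eta f^2/4$. The density of $X$ is $(1-p+u)\phi$. Let $x_0=t+2(\ln M)/a$, so that $f(x_0)=2M$. The bound $\phi(x)\le\phi(x_0)e^{x_0(x_0-x)}$ gives
\begin{equation}\label{eq:below}
\int_{-\infty}^{x_0}\phi f^2\,dx\le\frac{4M^2\phi(x_0)}{a-x_0}=o(q/M).
\end{equation}

\emph{Step 1: complexity.} We bound $I(X;T)$ by $\EE[D(W_X\|\pi)]$, where $\pi$ is the probability density
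\[
\pi(y)=(1-Q(t))\phi(y)+\frac2{ay}\,\phi(f^{-1}(y))\ind_{y>2}.
\]
For $x\le x_0$, the first summand gives $D(W_x\|\pi)\le f(x)^2/2-\ln(1-Q(t))$.

Now let $x>x_0$ and write $f=f(x)$. On the event $|N|\le f/2$, we have $T>M$ and $f^{-1}(T)=x+O(1/a)$. The second summand then gives
\[
-\ln\pi(T)\le\tfrac12\ln(2\pi)+\frac{x^2}2+O(x/a)+\ln a+\frac{a(x-t)}2+\frac Nf .
\]
On the complementary event, $|N|>M$ and the first summand gives $-\ln\pi(T)\le O(N^2)$. Hence, uniformly in $x>x_0$,
\[
D(W_x\|\pi)\le\ln a+\frac{a(x-t)}2+\frac{x^2-1}2+O(x/a)+o(1).
\]

The component $S=a$ contributes $O(pa^2)=o(q)$ to $\EE[D(W_X\|\pi)]$. Integrating the two bounds against $\phi$, and using \eqref{eq:below}, \eqref{eq:r} and \eqref{eq:dr}, we obtain
\[
I(X;T)\le r(a,t)+o(q)\le R-\eta q/2+o(q).
\]
The pair is therefore feasible for small $P$.

\emph{Step 2: loss at the relay.} We have $I(S;X|T)=\EE[D(P_{S|X}\|P_{S|T})]$, and replacing $P_{S|T}$ by another decoder can only increase this quantity. The divergence between Bernoulli laws with odds $z$ and $z'$ is
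\[
\frac{\Lambda(z,z')-\Lambda(1+z,1+z')}{1+z}\le\frac{\Lambda(z,z')}{1+z}.
\]
The posterior odds of $S=a$ are $u(X)/(1-p)$. Choose the decoder odds $\lambda e^\eta h(T)/(4(1-p))$, where $h(T)=T^2$ if $T>M$ and $h(T)=1/a$ otherwise. Since $\Lambda$ is homogeneous of degree one,
\[
I(S;X|T)\le\frac{\lambda e^\eta}4\int\phi(x)\,\EE\big[\Lambda\big(f(x)^2,h(f(x)+N)\big)\big]dx .
\]

If $f\le2M$, then $\Lambda(f^2,h)\le f^2\ln(4M^2a)+h$ and $h\le1/a+4f^2+4N^2\ind_{N>M/2}$. By \eqref{eq:below}, this region contributes $o(q)$ to the integral.

If $f>2M$ and $|N|\le f/2$, then
\[
\Lambda(f^2,h)=-2f^2\ln(1+N/f)+2fN+N^2=2N^2+O(|N|^3/M).
\]
If $f>2M$ and $|N|>f/2$, then $|N|>M$ and $\Lambda(f^2,h)=O(N^4)$. The inner expectation is thus $2+o(1)$, uniformly for $f>2M$. It follows that $I(S;X|T)\le(e^\eta/2+o(1))\lambda q$.

\emph{Step 3: loss in the channel.} We have $\psi(u-p)\le\psi(u)+p^2$ and $\psi(u)\le\min\{u^2/2,u^{3/2}\}$. By \eqref{eq:mirror},
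\[
D(P_X\|\mathcal N(0,1))=\int\phi\,\psi(u-p)\,dx\le p^2+\frac{\lambda q}4+\frac\lambda{\sqrt2}\int_{-\infty}^\tau\phi(y)e^{-a(\tau-y)/2}dy .
\]
The last integral is at most $\phi(\tau)/(a/2-\tau)=o(q)$, and $p^2=o(\lambda q)$. Substituting Steps 2 and 3 into \eqref{eq:decomp} completes the proof.

\section{Proof of Proposition~\ref{prop:lowconv}}\label{app:lowconv}
The density of $X$ is $p_X=\rho\phi$, where $\rho(x)=\EE[e^{Sx-S^2/2}]$. Both $e^{sx-s^2/2}$ and its derivative in $s$ are bounded in absolute value by $e^{x^2/2}$. Hence
\begin{equation}\label{eq:rho}
\max\{|\rho(x)-1|,\,|\rho'(x)|\}\le\sqrt P\,e^{2\tau^2}=o(P^{1/3})\qquad\text{for }|x|\le2\tau .
\end{equation}

We first bound the loss at the relay. The argument is a dual bound of the kind used in rate-distortion theory \cite{csiszar}, with a dual function that is accurate to $o(q)$.

\begin{Lemma}\label{lem:relay}
Let $0\le\delta\le2\tau$. For $\sigma\in\{+,-\}$, put
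\[
u_\sigma(x)=\EE[e^{\sigma Sx-S^2/2};\,\sigma S\ge a-\delta],\qquad\lambda_\sigma=e^{-\delta/\tau}u_\sigma(\tau).
\]
Then, uniformly over $\delta$ and over feasible pairs,
\begin{align}
I(S;X|T)&\ge(1/2-o(1))\,q\max\{\lambda_+,\lambda_-\},\label{eq:oneside}\\
I(S;X|T)&\ge(R-o(1))\min\{\lambda_+,\lambda_-\}.\label{eq:twoside}
\end{align}
\end{Lemma}

\begin{proof}
Let $\Sigma$ be any nonempty set of signs with $\lambda_\sigma>0$. For $\sigma\in\Sigma$, define nonnegative functions $f_\sigma$ and $y_\sigma$ by
\[
f_\sigma(x)^2=\frac{4u_\sigma(x)}{\lambda_\sigma\rho(\sigma x)},\qquad y_\sigma(T)^2=\frac{4\,\PP(\sigma S\ge a-\delta\,|\,T)}{\lambda_\sigma}.
\]
Thus $\PP(\sigma S\ge a-\delta\,|\,X)=\lambda_\sigma f_\sigma(\sigma X)^2/4$. For $y=(y_\sigma)_{\sigma\in\Sigma}$, let
\[
\ell(x,y)=\frac14\sum_{\sigma\in\Sigma}\Lambda\big(f_\sigma(\sigma x)^2,y_\sigma^2\big).
\]
Data processing in $I(S;X|T)=\EE[D(P_{S|X}\|P_{S|T})]$ gives
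\[
I(S;X|T)\ge\EE[\ell(X,y(T))]\min_{\sigma\in\Sigma}\lambda_\sigma .
\]
Since $I(X;T)\le R$, both claims will follow from
\begin{equation}\label{eq:lagr}
I(X;T)+\EE[\ell(X,y(T))]\ge|\Sigma|\,(R+q/2)-o(q).
\end{equation}

\emph{Estimates on $f_\sigma$ and $\Lambda$.} By \eqref{eq:rho}, on $[-2\tau,2\tau]$ we have
\begin{equation}\label{eq:fprop}
(\ln f_\sigma)'\ge\frac{a-\delta}2-P^{1/3},\qquad f_\sigma(\tau)=(2+o(1))e^{\delta/(2\tau)} .
\end{equation}
So $f_\sigma$ is increasing there and is at most $6$ on $[-2\tau,\tau]$. It is at least $2M$ on $J=[\tau+4(\ln M)/a,\,2\tau]$.

For $f>0$ and $y\ge0$,
\[
\Lambda(f^2,y^2)=\int_f^y2(z-f)(1+f/z)\,dz\ge(y-f)^2\big(1+\min\{1,f/y\}\big).
\]
This is always at least $(y-f)^2$. It is at least $(2-M^{-1/2})(y-f)^2$ when $f\ge2M$ and $|y-f|\le\sqrt M$. Hence there is a number $c_a=\sqrt{2\pi}+o(1)$ such that
\begin{equation}\label{eq:ca}
\int_{2M}^\infty e^{-\Lambda(f^2,y^2)/4}df\le c_a\qquad\text{for all }y\ge0 .
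\end{equation}

\emph{The dual function.} Divide the line into the tails $\sigma J$ for $\sigma\in\Sigma$, the center
\[
E_0=\{x:\ |x|\le2\tau,\ \sigma x\le\tau\text{ for all }\sigma\in\Sigma\},
\]
and the remainder $E_1$. By \eqref{eq:sizes} and \eqref{eq:rho}, $\PP(X\in E_0)=1-|\Sigma|q+o(q)$ and $\PP(X\in E_1)=o(q)$. Define
\[
\alpha(x)=\begin{cases}
f_\sigma'(\sigma x)/(c_a\,p_X(x)),&x\in\sigma J,\ \sigma\in\Sigma,\\
1/(1-|\Sigma|q),&x\in E_0,\\
1,&x\in E_1 .
\end{cases}
\]
We claim that, uniformly in $y$,
\begin{equation}\label{eq:partition}
\int p_X(x)\alpha(x)e^{-\ell(x,y)}dx\le1+o(q).
\end{equation}
The remainder contributes $o(q)$, and the center contributes at most $1+o(q)$. Each tail contributes at most $1$, by \eqref{eq:ca} applied to its own term of $\ell$. Moreover:
\begin{itemize}
\item If $y_\sigma\le M$, the tail $\sigma J$ contributes only $O(e^{-M^2/4})=o(q)$.
\item If $y_\sigma>M$, the $\sigma$-term of $\ell$ is at least $(M-6)^2/4$ on the center and on the opposite tail, so these contribute $o(q)$.
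\end{itemize}
Thus at most one piece contributes more than $o(q)$, which proves \eqref{eq:partition}.

Applying \eqref{eq:DV} to $D(P_{X|T}\|P_X)$ now shows that the left side of \eqref{eq:lagr} is at least $\EE[\ln\alpha(X)]-o(q)$. The center contributes $|\Sigma|q+o(q)$ to this expectation. For $x\in J$, \eqref{eq:fprop} gives
\[
\ln\alpha(\sigma x)\ge\ln a+\frac{a(x-\tau)}2+\frac{x^2}2+\frac\delta2\Big(\frac1\tau-(x-\tau)\Big)-o(1).
\]
We integrate this against $p_X(\sigma x)$ over $J$. Replacing $p_X$ by $\phi$ and $J$ by $[\tau,\infty)$ changes the result by $o(q)$. Indeed, the integrand is $O(M)$ on the missing interval next to $\tau$, and $\phi(2\tau)=a^{-4+o(1)}$. Also $\int_\tau^\infty(x-\tau)\phi(x)dx\le q/\tau$, so the term in $\delta$ has a nonnegative integral. By \eqref{eq:r}, each tail contributes at least $R-q/2-o(q)$. This proves \eqref{eq:lagr}.
\end{proof}

We now locate the power of the input. Let $m(B)=\EE[S^2;S\in B]/P$. Each term in \eqref{eq:decomp} is at most $G=O(\lambda q)=o(P)$. In particular, the total mass of $m$ tends to one.

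\emph{Step 1: large amplitudes.} Apply \eqref{eq:DV} to $D(P_X\|\mathcal N(0,1))$ with $g(x)=x^2\ind_{|x|\ge2a}/16$. For $|s|\ge2a$ we have $\EE[g(s+Z)]\ge s^2/32$. Therefore
\[
\EE[S^2;|S|\ge2a]\le32G+O(e^{-7a^2/4})=o(P).
\]

\emph{Step 2: small amplitudes.} Let $v_0$ be the minimum of $\Var(S|X=x)=(\ln\rho)''(x)$ over $|x|\le1$. It is $O(P)$. We show that $v_0=O(G)$.

Let $\mathsf H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, which is at most $D(\mu\|\nu)$. For $x,x'\in[-1,1]$,
\[
\mathsf H^2(P_{S|X=x},P_{S|X=x'})=2-\frac{2\rho((x+x')/2)}{\sqrt{\rho(x)\rho(x')}}\ge2-2e^{-v_0(x-x')^2/8}\ge\frac{v_0(x-x')^2}8 .
\]
Put $\zeta=e^{-4(R+1)}$, and consider the event
\[
E=\{|X|\le1,\ \mathsf H^2(P_{S|X},P_{S|T})<v_0\zeta^2/32\}.
\]
By the triangle inequality for $\mathsf H$, its section at any value of $T$ has diameter at most $\zeta$. Since $p_X\le1$, its probability under $P_X\times P_T$ is at most $\zeta$. Then \eqref{eq:event} and $I(X;T)\le R$ give $\PP(E)\le1/4$. As $\PP(|X|\le1)\ge1/2$, we obtain $G\ge I(S;X|T)\ge v_0\zeta^2/128$.

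Let $b=a-2\tau$, and let $s_0=\EE[S|X=x]$ at a point $x$ attaining $v_0$. For $|s|\le b$ we have $e^{sx-s^2/2}\ge e^{-b-b^2/2}$. Hence
\[
\EE[(S-s_0)^2;|S|\le b]=O(Ge^{b+b^2/2})=O(Pe^{-a\tau+a+2\tau^2})=o(P).
\]
Inequality \eqref{eq:DV} with a linear function gives $(\EE[S])^2\le2D(P_X\|\mathcal N(0,1))=o(P)$. Also $\EE[|S|;|S|>b]\le P/b$. These three bounds imply $s_0=o(\sqrt P)$, and therefore $\EE[S^2;|S|\le b]=o(P)$.

\emph{Step 3: the remaining amplitudes.} Put $w=a(|s|-a)$. For $s>0$, write
\[
e^{sx-s^2/2}=\frac{s^2}P\,u(x)\,k(s,x),\qquad k(s,x)=\frac{a^2}{s^2}\exp\Big\{(s-a)\Big(x-\frac{s+a}2\Big)\Big\}.
\]
Let $J'=[2a-\tau-1,\,2a-\tau-a^{-1/2}]$. For small $P$ and all $x\in J'$,
\begin{equation}\label{eq:kcrude}
k(s,\tau)\ge e^{|w|/2}\quad(b\le s\le a),\qquad k(s,x)\ge e^{w/3}\quad(a\le s\le2a).
\end{equation}
Uniformly for bounded $w$ and $x\in J'$,
\begin{equation}\label{eq:kfine}
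k(s,\tau)=e^{-w}+o(1),\qquad k(s,x)=e^{w}+o(1).
\end{equation}
In the notation of Lemma~\ref{lem:relay}, $u_+(\tau)=\lambda\int_{s\ge a-\delta}k(s,\tau)\,dm$.

We next bound the loss in the channel. Suppose that $z>0$ is fixed, $B\subset[a/2,\infty)$, and $\int_Bk(s,x)\,dm\ge z$ for all $x\in J'$. Using $e^y\ge1+y$ outside $B$, we get $\rho-1\ge zu-O(a\sqrt P)$ on $J'$. By \eqref{eq:mirror}, $e^{-a}/2\le u\le e^{-\sqrt a}$ there, so the error term is $o(u)$ and $\psi(\rho-1)\ge(1/2-o(1))z^2u^2$. A second use of \eqref{eq:mirror} gives
\begin{equation}\label{eq:divlow}
D(P_X\|\mathcal N(0,1))\ge\int_{J'}\phi\,\psi(\rho-1)\,dx\ge(z^2/4-o(1))\lambda q .
\end{equation}
The same statements hold for negative $s$ by reflection.

Now \eqref{eq:oneside} with $\delta=2\tau$, together with \eqref{eq:kcrude}, \eqref{eq:divlow} and $G=O(\lambda q)$, shows that
\[
\int_{b\le|s|\le2a}e^{|w|/3}dm=O(1).
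\]
By Steps 1 and 2, every subsequence therefore has a further subsequence along which the image of $m$ under $s\mapsto(\operatorname{sign}s,w)$ converges weakly to a probability measure $\mu$. It suffices to argue along such a subsequence.

\emph{Step 4: the limit.} Take $\delta=a^{-1/2}$ in Lemma~\ref{lem:relay}. If $\mu$ charged both signs, then $\lambda_+/\lambda$ and $\lambda_-/\lambda$ would be bounded away from zero. By \eqref{eq:twoside}, so would $G/\lambda$, which contradicts $G=O(\lambda q)$. Hence $\mu$ charges one sign only, and (ii) follows.

Apply \eqref{eq:oneside}, \eqref{eq:kfine} and \eqref{eq:divlow} to bounded ranges of $w$, and then let the range grow. By \eqref{eq:decomp},
\[
\liminf\frac G{\lambda q}\ge\frac12\int e^{-w}d\mu+\frac14\Big(\int e^wd\mu\Big)^2\ge\frac1{2z}+\frac{z^2}4\ge\frac34,\qquad z=\int e^wd\mu .
\]
The middle step is Jensen's inequality. This proves (i). Equality requires $w$ to be constant under $\mu$ and $z=1$. Then $w=0$ almost surely, which proves (iii).

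\section{Proof of Proposition~\ref{prop:highach}}\label{app:highach}
In this appendix and the next, $q=Q(d/2)$. We use the estimate
\begin{equation}\label{eq:Qshift}
Q(d/2+y/d)=(1+o(1))\,e^{-y/2}q\qquad\text{uniformly for }|y|\le\sqrt d .
\end{equation}
Put $b_k=2\sqrt{g_kg_{k+1}}$. Fix $\eta>0$ and an integer $n$. For $|k|\le n$, let
\[
\nu_k=4\ln\frac{b_k}{\kappa\omega_k}-\eta,\qquad t_k=\ln\frac{g_k}{g_{k+1}},
\]
and let $\nu_k=t_k=0$ otherwise. The definition of $\kappa$ says that $\sum_k\omega_k\ln(b_k/(\kappa\omega_k))=0$. We may therefore choose $n$ so large that $\sum_k\omega_k\nu_k<0$ and $\sum_{|k|>n}(g_k+g_{k+1})\le\eta$.

\emph{The input.} Let $K$ be discrete Gaussian with parameter $\theta-1/(P\ln P)$. The entropy has a negative derivative in the parameter. Hence $H(K)\ge R+c/(P\ln P)$ for some $c>0$, while $\Var K=v+O(1/(P\ln P))$. Let $S=\mu_K$, where $\mu_{k+1}-\mu_k=d+\nu_k/d$ and $\EE[S]=0$. For large $P$,
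\[
\EE[S^2]=d^2\Var K+2\sum_k\nu_k\Cov(K,\ind_{K>k})+O(d^{-2})=P+2v\sum_k\omega_k\nu_k+o(1)<P .
\]

\emph{The relay.} Let $\widehat K$ be the index of the cell containing $X$, where the threshold between cells $k$ and $k+1$ is $(\mu_k+\mu_{k+1})/2+t_k/d$. Then $|\widehat K-K|$ counts the thresholds between $S$ and $X$. Thresholds not adjacent to $S$ contribute $O(Q(d))$ to its mean. By \eqref{eq:Qshift},
\[
\EE|\widehat K-K|=q\Big[\sum_ke^{-\nu_k/4}\big(g_ke^{-t_k/2}+g_{k+1}e^{t_k/2}\big)+o(1)\Big]\le(\kappa e^{\eta/4}+\eta+o(1))\,q .
\]
Let $T=\widehat K+N$, where $N$ is independent of $(K,Z)$, $\PP(N=j)\propto\varepsilon^{|j|}$ for $j\in\ZZ$, and $\varepsilon=1/(P\ln^3P)$.

An integer variable with mean absolute value $x\le1/2$ has entropy $O(x\ln(1/x))$. Hence $H(N)+H(\widehat K-K)=O(1/(P\ln^2P))$, and for large $P$,
\[
I(S;T)\ge H(K)-H(N)-H(\widehat K-K)\ge R .
\]
We also have $D(P_{N+j}\|P_N)\le|j|\ln(1/\varepsilon)$. Using the law of $k+N$ as a reference law for $T$ given $K=k$, we get
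\[
I(X;T|S)\le\ln(1/\varepsilon)\,\EE|\widehat K-K|\le(\kappa e^{\eta/4}+\eta+o(1))\,q\ln P .
\]
Finally, \eqref{eq:erase} with $R'=I(S;T)+I(X;T|S)$ gives $C(P,R)\ge R-I(X;T|S)$. Letting $\eta\downarrow0$ completes the proof.

\section{Proof of Proposition~\ref{prop:highconv}}\label{app:highconv}
Let $G=R-I(S;T)$. By \eqref{eq:waste}, $\EE[\Delta(S)]\le G\le Pq$.

\emph{Step 1: clusters.} Let $\mathcal G=\{s:|s|\le P^2,\ \Delta(s)\le P^4q\}$. By Markov's inequality, $\pi:=\PP(S\notin\mathcal G)\le2P^{-3}$. Furthermore,
\[
I(S;T)\le H_b(\pi)+I(S;T\,|\,S\in\mathcal G)+\frac\pi2\ln(1+P/\pi).
\]
From now on we condition $S$ on $\mathcal G$ and keep the relay unchanged. This does not affect convergence in law, and it leaves
\begin{equation}\label{eq:conditioned}
I(S;T)\ge R-O(P^{-2}),\qquad\EE[S^2]\le P+O(P^{-2}),\qquad\EE[\Delta(S)]\le(1+o(1))G .
\end{equation}

Put $d_-=d-100(\ln P)/d$, so that $Q(d_-/2)\sim P^{25}q$. If $s,s'\in\mathcal G$ and $|s-s'|\le d_-$, then Lemma~\ref{lem:overlap}(i) gives $\TV(V_s,V_{s'})\le P^{-10}$.

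Place two points of $\mathcal G$ in the same \emph{cluster} if they are joined by a chain in $\mathcal G$ with steps at most $d_-$. There are finitely many clusters. Each is the intersection of $\mathcal G$ with an interval, and points of different clusters are more than $d_-$ apart. A shortest chain has $O(P^2)$ steps, so $\TV(V_s,V_{s'})=O(P^{-8})$ within a cluster.

Label the clusters of positive probability by consecutive integers, from left to right. Let $K$ be the label of $S$, shifted so that $c=\EE[K]\in[-1/2,1/2]$, and put $p_k=\PP(K=k)$. Let $\widehat S$ be $S$ rounded to a multiple of $1/P$, which takes $O(P^3)$ values. Lemma~\ref{lem:overlap}(ii) and the AWGN capacity bound give
\[
I(S;T|K)\le I(\widehat S;T|K)+I(S;X|\widehat S,K)=O(P^{-2}).
\]
Therefore
\begin{equation}\label{eq:HK}
H(K)-H(K|T)\ge R-O(P^{-2}).
\end{equation}

\emph{Step 2: the law of $K$.} Let $\Theta(c)=\sum_ke^{-\theta(k-c)^2}$ and $g^c_k=e^{-\theta(k-c)^2}/\Theta(c)$. As in \cite{girish}, we use the Poisson summation formula
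\[
\Theta(c)=\sqrt{\pi/\theta}\sum_{j\in\ZZ}e^{-\pi^2j^2/\theta}\cos(2\pi jc),
\]
in which $\pi$ has its usual meaning. It shows that $\Theta(c)<\Theta(0)$ for $0<|c|\le1/2$.

We have $R=\theta v+\ln\Theta(0)$ and $D(P_K\|g^c)=\theta\Var K+\ln\Theta(c)-H(K)$. So \eqref{eq:HK} becomes
\begin{equation}\label{eq:gibbs}
D(P_K\|g^c)+\ln\frac{\Theta(0)}{\Theta(c)}+H(K|T)\le\theta(\Var K-v)+O(P^{-2}).
\end{equation}
The three terms on the left are nonnegative. In particular, $\Var K\ge v-O(P^{-2})$.

Let $\mu_k=\EE[S|K=k]$. When $k$ and $k+1$ are both labels, define $\nu_k$ by $\mu_{k+1}-\mu_k=d+\nu_k/d$. Then $\nu_k\ge-100\ln P$. Put
\[
w_k=\frac{\Cov(K,\ind_{K>k})}{\Var K},\qquad\bar\nu=\sum_kw_k\nu_k .
\]
The weights $w_k$ are nonnegative, sum to one, and vanish where $\nu_k$ is undefined. We have $\Cov(S,K)=(d+\bar\nu/d)\Var K$, so the Cauchy--Schwarz inequality gives
\[
(d+\bar\nu/d)^2\Var K\le vd^2+O(P^{-2}).
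\]
The lower bounds on $\Var K$ and on $\bar\nu$ now give, respectively,
\begin{equation}\label{eq:nubar}
\bar\nu\le O(1/P),\qquad\Var K\le v+O\big((\ln P)/P\big).
\end{equation}

Each term on the left of \eqref{eq:gibbs} is thus $O((\ln P)/P)$. It follows that $c\to0$ and $P_K\to g$ in total variation. Moreover,
\[
\EE\big[(S/d-K+c)^2\big]=\EE[S^2]/d^2-2\Cov(S,K)/d+\Var K\to0 .
\]
Since $S/d=\sqrt v\,Y$, this proves the convergence in law.

\emph{Step 3: uniform estimates.} Apply \eqref{eq:DV} to $D(P_K\|g^c)$ with the function $\theta k^2\ind_{|k|>j}/4$. Uniformly in $j\ge0$, we get
\begin{equation}\label{eq:wtail}
\sum_{|k|>j}w_k\le\frac{2\,\EE[K^2;|K|>j]}{\Var K}=O\Big(\frac{\ln P}P+e^{-\theta j^2/2}\Big).
\end{equation}
The first inequality follows from $\Cov(K,\ind_{K>k})=\EE[K-c;K>k]=\EE[c-K;K\le k]$. Also $w_k\to\omega_k$ for each fixed $k$.

Let $n=\lceil\ln\ln P\rceil$. Uniformly for $|k|\le n+1$, we have $g_k^c=P^{-o(1)}$, so Pinsker's inequality gives $p_k\sim g_k^c$. For $|k|\le n$, it follows that $w_k\ge p_kp_{k+1}/\Var K=P^{-o(1)}$. By \eqref{eq:wtail}, $\sum_{|k|>n}w_k=o(1/\ln P)$. Combining these facts with \eqref{eq:nubar} and $\nu_k\ge-100\ln P$, we obtain
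\begin{equation}\label{eq:nuk}
\max_{|k|\le n}|\nu_k|\le P^{o(1)},\qquad\sum_{|k|\le n}w_k\nu_k\le o(1).
\end{equation}

\emph{Step 4: the cost of one boundary.} Fix $\eta\in(0,1)$. The maximum a posteriori estimate $\widehat K(T)$ of $K$ has error probability at most $H(K|T)=O((\ln P)/P)$. Call $s$ \emph{reliable} if the error probability given $S=s$ is at most $P^{-1+\eta}$. By Markov's inequality, given $K=k$ with $|k|\le n+1$, the input is unreliable with probability at most $P^{-\eta/2}$.

Let $|k|\le n$, and let $s$ and $s'$ be reliable points of clusters $k$ and $k+1$. Apply \eqref{eq:event} to the event $\{\widehat K>k\}$ under $V_s$, and to its complement under $V_{s'}$. For every $x$, this gives
\[
D(W_x\|V_s)+D(W_x\|V_{s'})\ge(1-\eta)\ln P-2\ln2 .
\]
Put $l=s'-s\ge d_-$ and $t=\ln(p_k/p_{k+1})=O(n)$. At $x=(s+s')/2+y$,
\[
\min\{p_k\phi(x-s),\,p_{k+1}\phi(x-s')\}=\sqrt{p_kp_{k+1}}\;\phi(l/2)\,e^{-y^2/2}e^{-|ly-t|/2}.
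\]
The integral of the last two factors over $|y|\le l^{-1/2}$ is $(4+o(1))/l$, and $Q(l/2)\le2\phi(l/2)/l$. Split $\Delta(s)=\Delta^+(s)+\Delta^-(s)$ into the integrals over $x>s$ and $x<s$. With $\beta_k=2\sqrt{p_kp_{k+1}}$, we conclude that
\[
p_k\Delta^+(s)+p_{k+1}\Delta^-(s')\ge(1-\eta-o(1))\,\beta_k\,Q(l/2)\ln P,
\]
uniformly in $k$, $s$ and $s'$.

Draw $s$ and $s'$ independently from the two clusters. The variable $l-d_-$ is nonnegative and has mean $(\nu_k+100\ln P)/d$. Conditioning on both points being reliable multiplies this mean by at most $(1-P^{-\eta/2})^{-2}$. By \eqref{eq:nuk}, the conditional mean of $l$ is then at most $d+(\nu_k+o(1))/d$. Since $Q$ is convex and decreasing on $(0,\infty)$, \eqref{eq:Qshift} yields
\[
\EE[\Delta^+(S);K=k]+\EE[\Delta^-(S);K=k+1]\ge(1-\eta-o(1))\,\beta_ke^{-\nu_k/4}\,q\ln P .
\]

\emph{Step 5: summation.} Summing over $|k|\le n$ and using \eqref{eq:conditioned}, we get
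\[
G\ge(1-\eta-o(1))\,q\ln P\sum_{|k|\le n}\beta_ke^{-\nu_k/4}.
\]
The inequality $e^x\ge1+x$ gives
\[
\sum_{|k|\le n}\beta_ke^{-\nu_k/4}\ge\kappa\sum_{|k|\le n}w_k\Big(1+\ln\frac{\beta_k}{\kappa w_k}-\frac{\nu_k}4\Big).
\]
For $|k|\le n$, we have $|\ln\beta_k|=O(1+k^2)$, and \eqref{eq:wtail} gives $w_k=O(e^{-\theta(|k|-1)^2/2})$. By dominated convergence and the definition of $\kappa$,
\[
\sum_{|k|\le n}w_k\to1,\qquad\sum_{|k|\le n}w_k\ln\frac{\beta_k}{\kappa w_k}\to0 .
\]
Together with \eqref{eq:nuk}, this gives $G\ge(1-\eta-o(1))\,\kappa\,q\ln P$. Letting $\eta\downarrow0$ completes the proof.

\section{Proof of Proposition~\ref{prop:flash}}\label{app:flash}
We first note that $C_Y(P,R)<R$. Otherwise, by \eqref{eq:waste}, there would be relays with $I(S;T)\to R$ and $\Delta(s)\to0$ at every point of the constellation. Lemma~\ref{lem:overlap} would then give $I(S;T)\to0$, a contradiction.

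Fix a relay that is feasible for $Y$, and let $I=I(S;T)$. We symmetrize it by drawing an independent uniform sign $\sigma$, applying the relay to $\sigma X$, and appending $\sigma$ to the output. This preserves both mutual informations. It also makes $\Delta(s)$ and $D(V_s\|P_T)$ even in $s$.

Let $B=1+\max|S|$. For large $A$, put
\[
p=e^{-(A-\sqrt A-B)^2/2},\qquad\delta=pA^2,\qquad\varepsilon=\sqrt\delta/P .
\]
As $A\to\infty$, we have $\delta\to0$, $p=o(\delta)$ and $H_b(p)\sim\delta/2$. All error terms below are uniform in the relay.

\emph{Step 1: biasing.} Multiply the probability of each point $s$ by $1+\varepsilon s$. The means of even functions of $S$ are unchanged, and the law of $T$ is multiplied by $1+\varepsilon\EE[S|T]$. Hence $I(S;T)$ and $I(X;T)$ both decrease by exactly
\[
\gamma=\EE\big[\psi(\varepsilon\EE[S|T])\big]\le(1+o(1))\frac{\varepsilon^2}2\EE\big[(\EE[S|X])^2\big]=(\varrho+o(1))\frac\delta2 .
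\]
Here the expectations refer to the original input, and $\varrho=\EE[(\EE[Y|X])^2]/P<1$.

The new mean is $\varepsilon P$. Translate the input and the relay to remove it. The resulting input $S'$ has $|S'|\le B$ and $\EE[S'^2]=P-\delta$.

\emph{Step 2: flashing.} Let $J$ be Bernoulli with parameter $p$ and independent of $(S',Z)$. Send $\widetilde S=A$ if $J=1$, and $\widetilde S=S'$ otherwise. Then $\EE[\widetilde S^2]\le P$.

On observing $\widetilde X=\widetilde S+Z$, the new relay draws a flag $F$ from the posterior law of $J$ given $\widetilde X$. Its output $\widetilde T$ is a new symbol if $F=1$, and is the output of the old relay if $F=0$. The pairs $(\widetilde X,F)$ and $(\widetilde X,J)$ have the same law. So, given $F=0$, the old relay sees exactly the law of $S'+Z$. Therefore
\[
I(\widetilde X;\widetilde T)\le H_b(p)+R-\gamma=R+\xi,\qquad\xi:=H_b(p)-\gamma .
\]
By Step 1, $(1-\varrho-o(1))\delta/2\le\xi\le\delta$.

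Sampling from the posterior at most doubles the minimum error probability. Comparison with the threshold test at $A-\sqrt A$ thus gives
\[
\PP(F\ne J)\le2Q(A-\sqrt A-B)+2pQ(\sqrt A)=o(p).
\]
By Fano's inequality, $I(J;\widetilde T)\ge H_b(p)-o(\delta)$. Given $J=0$, the output of the old relay is suppressed with probability $o(p)$. Since the constellation is finite, this costs $o(p)$ in relevance. Hence
\[
I(\widetilde S;\widetilde T)=I(J;\widetilde T)+(1-p)\,I(S';\widetilde T\,|\,J=0)\ge I+\xi-o(\delta).
\]

\emph{Step 3: restoring the rate.} By \eqref{eq:erase},
\[
C(P,R)\ge\frac{R(I+\xi)}{R+\xi}-o(\delta)=I+\frac{\xi(R-I)}{R+\xi}-o(\delta).
\]
Since $R-I\ge R-C_Y(P,R)>0$, we can fix $A$ so large that $C(P,R)-I$ exceeds a positive constant that does not depend on the relay. Taking the supremum over relays gives $C(P,R)>C_Y(P,R)$.

\end{document}
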